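\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{open}{Open Problem}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Sur}{\textnormal{\textsc{Sur-CSP}}}
\newcommand{\MaxSur}{\textnormal{\textsc{Max-Sur-CSP}}}
\newcommand{\MaxCSP}{\textnormal{\textsc{Max-CSP}}}
\newcommand{\Typed}{\textnormal{\textsc{Sur-Typed}}}
\newcommand{\NPl}[1]{\mathrm{NP}[\lambda^{#1}]}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\name}{\operatorname{name}}
\newcommand{\flag}{\operatorname{flag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Completeness of Surjective Graph Homomorphism Problems for a Dense Scale of Limited Nondeterminism}
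\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed graph $H$, the problem $\Sur(H)$ asks whether an input graph has a homomorphism to $H$ that uses every vertex of $H$. We prove that for every rational $r>1$ there is a connected bipartite graph $H_r$ such that $\Sur(H_r)$ is complete for polynomial time with $O((\log N/\log\log N)^r)$ nondeterministic bits, where $N$ is the input length. This result is unconditional. If NP is not contained in subexponential time, it yields a time hierarchy: for all reals $1\le a<b$, some $\Sur(H)$ can be solved in time $2^{O(\log^b N)}$ but not in time $2^{O(\log^a N)}$. Under the same assumption, the polynomial-time degrees of these problems contain a chain ordered like the rationals. Surjective constraint satisfaction then has no dichotomy, no trichotomy, and no classification into finitely many degrees, even for graphs.
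\end{abstract}

\section{Introduction}

For a finite relational structure $\mathcal{B}$, called the template, the problem CSP($\mathcal{B}$) asks whether an input structure maps homomorphically to $\mathcal{B}$. Bulatov \cite{Bulatov} and Zhuk \cite{ZhukCSP} proved the conjecture of Feder and Vardi \cite{FV} that each of these problems is in P or NP-complete. The optimization problems $\MaxCSP(\mathcal{B})$ have a dichotomy as well \cite{TZ}.

In $\Sur(\mathcal{B})$ the homomorphism must use every element of $\mathcal{B}$; see \cite{BKM} for a survey. For a graph $H$ this problem is also called \emph{Surjective $H$-Colouring}, and its classification is the main open problem posed in \cite{GLMP}. There are dichotomies between P and NP-complete for Boolean templates \cite{CH}, partially reflexive trees \cite{GPS}, and graphs on at most four vertices \cite{GJMPS}. The reflexive 4-cycle \cite{MP}, the 6-cycle \cite{Vikas} and the No-Rainbow problem \cite{ZhukSur} each stayed open for years and turned out to be NP-complete. Chen conjectured that $\Sur(\mathcal{B})$ is always equivalent to CSP($\mathcal{B}$) with constants, which would give a general dichotomy. Zhuk \cite{ZhukSur} refuted this with a tractable template of arity five, and asked whether the conjecture holds for a single binary relation.

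Bach and Zhou \cite{BZ} introduced $\MaxSur(\mathcal{B})$, in which a surjective map has to satisfy as many constraints as possible. They showed that it has a PTAS whenever $\MaxCSP(\mathcal{B})$ can be solved exactly in polynomial time. They also observed that it can be NP-hard at the same time, because deciding whether \emph{all} constraints can be satisfied is $\Sur(\mathcal{B})$. Surjectivity thus creates a third complexity class, and they asked whether three classes suffice on small domains. They do on the Boolean domain \cite{Uppman,FUZ}, and there are partial classifications on larger domains \cite{MZ,CXY}.

In this article we ask how many complexities surjectivity can create, and we study the decision problem on which the example of Bach and Zhou rests. Let $\lambda(N)=\log N/\log\log N$, and let $\NPl{r}$ be the class of problems solvable in polynomial time with $O(\lambda(N)^r)$ nondeterministic bits.

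\begin{theorem}\label{main}
For every rational $r>1$ there is a connected bipartite graph $H_r$ such that $\Sur(H_r)$ is complete for $\NPl{r}$ under polynomial-time many-one reductions.
\end{theorem}

No assumption is needed for Theorem~\ref{main}. To tell its problems apart we need one, since they are all in P if $\mathrm{P}=\mathrm{NP}$. Write $\mathrm{SUBEXP}=\bigcap_{\epsilon>0}\mathrm{DTIME}(2^{N^\epsilon})$.

\begin{theorem}\label{hierarchy}
Assume that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$.
\begin{enumerate}
\item No problem $\Sur(H_r)$ is NP-hard under polynomial-time Turing reductions.
\item For all reals $1\le a<b$, some $\Sur(H_r)$ can be solved in deterministic time $2^{O(\log^bN)}$ but not in deterministic time $2^{O(\log^aN)}$.
\item The polynomial-time Turing degrees of the problems $\Sur(H_r)$ contain a chain isomorphic to $(\mathbb{Q},<)$.
\end{enumerate}
\end{theorem}

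Under this assumption, Zhuk's question therefore has a negative answer. Our graphs are large, and our theorems concern the decision problem. They do not settle the question of \cite{BZ} about $\MaxSur$ on three elements.

Intermediate problems are classically obtained by diagonalization \cite{Ladner}, and natural ones arise from limited nondeterminism \cite{KF,PY}. The examples closest to our setting are the quasi-polynomial algorithms of Feder and Hell \cite{FH} for instances in which every tuple of variables is constrained, and Global Label Min-Cut, which has a randomized quasi-polynomial algorithm \cite{GKP} and a nearly matching conditional lower bound \cite{JLMPS}. We borrow from Zhuk's example \cite{ZhukSur} the principle that an instance should have an easy surjective solution unless it has a special form.

Our template contains a few \emph{marks}, which a surjective map must place somewhere. All its nonlinear constraints are switched off unless they see all the marks. A difficult instance must therefore provide a constraint for every possible placement of the marks. Each such constraint also imposes linear equations, and these hold wherever the marks are. We choose the equations so that leaving $m$ input bits free takes $2^{\Theta(m^{1/r}\log m)}$ vertices. The lower bound in this estimate gives the algorithm, and the upper bound gives the hardness.

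Section~2 contains the definitions, and Section~3 describes a template with typed vertices. Sections~4 and~5 prove membership and hardness for that template. Section~6 removes the types and proves Theorem~\ref{main}. Section~7 proves Theorem~\ref{hierarchy}, and Section~8 lists open problems.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and take logarithms in base two. We put $\lambda(N)=2$ for $N<16$, so that $\lambda$ is nondecreasing. The unit vectors of $\F^m$ are $e_1,\dots,e_m$, and the \emph{weight} of a vector is its number of nonzero entries.

A graph is a structure with one symmetric binary relation. An input of $\Sur(H)$ is an arbitrary finite structure with one binary relation. Since $H$ is symmetric, we regard the input as an undirected graph, possibly with loops. Surjectivity always refers to vertices.

\begin{definition}
Let $r>1$ be rational. A language is in $\NPl{r}$ if it is accepted by a nondeterministic polynomial-time machine that makes $O(\lambda(N)^r)$ binary choices on every input of length $N$.
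\end{definition}

A \emph{disjunctive reduction} computes in polynomial time a list of instances, such that the input is a yes-instance if and only if some instance on the list is. The class $\NPl{r}$ is closed under these reductions, because $\lambda(N^{O(1)})=O(\lambda(N))$ and $\log N=O(\lambda(N)^r)$.

\begin{definition}
A \emph{typed template} is a bipartite graph $K$ with two specified sides, together with a partition of its vertices into nonempty \emph{classes}, each contained in one side. A \emph{typed graph} is a graph $T$ in which every vertex is labelled by a class of $K$. A \emph{typed homomorphism} from $T$ to $K$ is a homomorphism that sends every vertex into its class. The problem $\Typed(K)$ asks whether a given typed graph has a surjective typed homomorphism to $K$.
\end{definition}

\section{The typed template $K$}

Fix a rational $r>1$, and write $r=k/q$ with integers $k>q\ge3$. From now on, implicit constants may depend on $k$ and $q$.

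\subsection{Values and records}

A \emph{value} is an element of $\F^{k+3}$. Its coordinates are called
\[
\bit,\quad \name,\quad c_1,\dots,c_k,\quad \flag,
\]
and $c_1,\dots,c_k$ are its \emph{counters}. A \emph{record} is a tuple of $q+8$ values
\[
R=(x_1,\dots,x_q,\ y,z,s,t_0,t_1,u_1,u_2,u_3).
\]
We use the same letters for the positions of the tuple, and write $R(p)$ for the value at position $p$. The last eight positions are the \emph{outer positions}.

An \emph{option} is either the symbol $\mathrm{eq}$ or a pair $(a,j)\in\{1,2\}\times[k]$. A record \emph{obeys} an option if it satisfies the following linear equations.
\begin{itemize}
\item[(E1)] All coordinates of $s$ other than $\bit(s)$ are $0$.
\item[(E2)] $\name(y)=\bit(x_1)+\dots+\bit(x_q)$, and the other coordinates of $y$ are $0$.
\item[(E3)] For the option $\mathrm{eq}$: $\name(x_1)=\name(x_2)$. For the option $(a,j)$:
\begin{align*}
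\bit(z)&=\flag(z)=0, & \name(z)&=\name(x_a),\\
c_j(z)&=c_j(x_{3-a})+\bit(x_3), & c_i(z)&=c_i(x_a)\quad(i\ne j).
\end{align*}
\end{itemize}
A record \emph{passes} if
\begin{equation}\label{test}
\flag(t_{\bit(s)})=1\qquad\text{and}\qquad \flag(u_1)\wedge\flag(u_2)\Rightarrow\flag(u_3).
\end{equation}

\subsection{Vertices and edges}

A \emph{wire} is a pair $\omega=(p,i)$, where $p$ is an outer position and $i\in[q]$. Every vertex of $K$ has a \emph{content}, which is a value or a record, and a \emph{status}. The classes are the following pairwise disjoint sets.
\begin{itemize}
\item For each $i\in[q]$, a class $X_i$ of \emph{holders}. It has one vertex with status ``unmarked'' for every value. It has one further vertex $\mu_i$, with content $0$ and status ``marked''.
\item For each wire $\omega$, two classes $Y_\omega$ and $Z_\omega$ of \emph{relays}. Each has one vertex for every pair of a value and a status in $\{0,1\}$.
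\item For each option $o$, a class $C_o$ of \emph{checks}. Its vertices are the pairs $(R,\eta)$, where the content $R$ is a record obeying $o$, and the status $\eta$ is an element of $[q]$, a wire, or the symbol $\checkmark$. The status $\checkmark$ is permitted only if $R$ passes.
\end{itemize}
There are four kinds of edges. Each is defined by an equation between contents and a \emph{status condition}.
\begin{itemize}
\item[(a)] A check $(R,\eta)$ is adjacent to a holder in $X_i$ if the holder has content $R(x_i)$, and $\eta=i$ implies that the holder is unmarked.
\item[(b)] A check $(R,\eta)$ is adjacent to a relay in $Y_{(p,i)}$ if the relay has content $R(p)$, and $\eta=(p,i)$ implies that the relay has status $1$.
\item[(c)] A relay in $Y_\omega$ is adjacent to a relay in $Z_\omega$ if their contents are equal, and the status of the first is at most the status of the second.
\item[(d)] A relay in $Z_{(p,i)}$ is adjacent to a holder in $X_i$ if their contents are equal, and the relay has status $0$.
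\end{itemize}
The checks and the $Z$-relays form one side of $K$, and the holders and the $Y$-relays form the other.

A status other than $\checkmark$ is an excuse for not passing. The status $i$ says that the check does not see the mark $\mu_i$. The status $(p,i)$ says that no path of relays connects position $p$ to a holder of class $X_i$.

\section{$\Typed(K)$ is in $\NPl{r}$}

Let $T$ be a typed graph with $n$ vertices. We speak of holders, relays and checks of $T$ according to the labels. We assume that every edge of $T$ joins two classes listed together in one of (a)--(d), since otherwise $T$ can be rejected.

\subsection{Pinnings}

A \emph{pinning} is a class-preserving injection $\pi\colon V(K)\to V(T)$, and the vertices in its image are \emph{pinned}. It \emph{extends} if some typed homomorphism $h$ satisfies $h(\pi(v))=v$ for all $v\in V(K)$. There are polynomially many pinnings, and $T$ is a yes-instance if and only if one of them extends.

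A \emph{valuation} gives a value to every holder and relay of $T$, and a record obeying $o$ to every check of class $C_o$, so that the equations between contents in (a)--(d) hold on all edges. Let $S_\pi$ be the set of valuations that give each $\pi(v)$ the content of $v$. It is the solution set of a linear system over $\F$.

The pinning also determines \emph{canonical statuses}. Each $\pi(v)$ gets the status of $v$. The unpinned vertices are treated in the following order.
\begin{enumerate}
\item A holder is unmarked.
\item A $Z$-relay has status $1$ if and only if it is adjacent to no holder.
\item A $Y$-relay has status $1$ if and only if all adjacent $Z$-relays have status $1$.
\item A check gets a status other than $\checkmark$ that satisfies the status conditions on all its edges, if there is one. Otherwise it gets $\checkmark$ and is called \emph{active}.
\end{enumerate}
We call $\pi$ \emph{consistent} if these statuses satisfy the status conditions on all edges. By construction, (a) and (b) can fail only at a pinned check, (c) only at a pinned $Y$-relay, and (d) only at a pinned $Z$-relay.

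\begin{lemma}\label{extension}
A pinning $\pi$ extends if and only if it is consistent and some valuation in $S_\pi$ gives a passing record to every active check.
\end{lemma}

\begin{proof}
If $\pi$ is consistent, then such a valuation and the canonical statuses together form a typed homomorphism extending $\pi$.

Conversely, let $h$ extend $\pi$. The contents given by $h$ form a valuation in $S_\pi$. Every canonically marked holder is marked under $h$. The status of a relay under $h$ is at most its canonical status: this follows from (d) for $Z$-relays, and then from (c) for $Y$-relays.

The status conditions in (a) and (b) remain true when marks are removed and relay statuses are raised. So the status of any check under $h$ is compatible with the canonical statuses of its neighbours. This gives (a) and (b) at pinned checks. It also shows that an active check has status $\checkmark$ under $h$, so its record passes. Finally, (c) at a pinned $Y$-relay and (d) at a pinned $Z$-relay hold under $h$, and they remain true for the canonical statuses.
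\end{proof}

Suppose that $S_\pi\ne\emptyset$. Given a valuation in $S_\pi$, list the entry $\bit(s)$ of the record of every active check. These lists form an affine space, whose dimension we denote by $m(\pi)$. It is $0$ if there are no active checks. We will see that $m(\pi)$ nondeterministic bits suffice to test whether $\pi$ extends. The task is to find a pinning for which this number is small.

\subsection{Closed families are large}

\begin{lemma}\label{cube}
Let $1\le D\le\Delta$ be integers, and let $W\subseteq\F^m$ satisfy $|W|<\binom{\Delta}{D}$. There is a function $\varphi\colon W\to\{0,\dots,D-1\}$ such that, for every $w\in W$, fewer than $\Delta$ indices $l$ satisfy both $w+e_l\in W$ and $\varphi(w+e_l)\ge\varphi(w)$.
\end{lemma}

\begin{proof}
Let $W_0=W$, and let $W_{i+1}$ consist of those $w\in W_i$ for which $w+e_l\in W_i$ for at least $\Delta$ indices $l$. Suppose that $W_D$ has an element. From it we can walk into $W_{D-1},W_{D-2},\dots,W_0$ in turn, adding a previously unused unit vector at each step, in at least $\Delta(\Delta-1)\cdots(\Delta-D+1)$ ways. The endpoint determines the set of unit vectors used, so at most $D!$ walks share an endpoint. Hence $|W|\ge\binom{\Delta}{D}$, a contradiction. Thus $W_D=\emptyset$, and we take $\varphi(w)=\max\{i: w\in W_i\}$.
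\end{proof}

A \emph{shape} is a tuple
\[
\sigma=(\bit(\sigma),\name(\sigma),c_1(\sigma),\dots,c_k(\sigma))
\]
of $k+2$ vectors of $\F^m$. For $\xi\in\F^m$, the value $\sigma(\xi)$ consists of the inner products of these vectors with $\xi$, followed by the flag $0$. Distinct shapes give distinct functions of $\xi$. We use two pieces of notation.
\begin{itemize}
\item The shape $\iota_l$ has bit $e_l$, and its other entries are $0$.
\item The shape $\sigma[j\leftarrow w]$ is obtained from $\sigma$ by setting the $j$th counter to $w$ and the bit to $0$.
\end{itemize}

\begin{definition}
A set $\mathcal{F}$ of shapes is \emph{closed} if the following hold.
\begin{itemize}
\item[(F1)] Every vector of weight $q$ is the name of a member of $\mathcal{F}$.
\item[(F2)] If $\sigma_1,\sigma_2\in\mathcal{F}$ have distinct nonzero names and $l\in[m]$, then there are $a\in\{1,2\}$ and $j\in[k]$ with
$\sigma_a[j\leftarrow c_j(\sigma_{3-a})+e_l]\in\mathcal{F}$.
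\end{itemize}
\end{definition}

The pigeonhole step in the next proof is in the spirit of Seidenberg's proof of the Erd\H{o}s--Szekeres theorem \cite{Seidenberg}.

\begin{lemma}\label{closed}
If there is a closed set of at most $n$ shapes over $\F^m$, then $m=O(\lambda(n)^r)$.
\end{lemma}

\begin{proof}
We may assume that $n\ge16$ and that $m$ exceeds a large constant. Put
\[
\Delta=\lfloor m/(2k)\rfloor,\qquad D=\lceil (m/q)^{1/r}\rceil-1 .
\]
Then $1\le D\le\Delta$, since $r>1$, and $D^k<(m/q)^q\le\binom mq$. Let $\mathcal{F}$ be the closed set, and let $W$ be the set of all counters of its members. We claim that $|W|\ge\binom{\Delta}{D}$.

Otherwise, take $\varphi$ from Lemma~\ref{cube}. For each name of weight $q$, choose a member $\sigma$ of $\mathcal{F}$ with that name which minimizes $\sum_j\varphi(c_j(\sigma))$. There are more than $D^k$ such names. So two of the chosen shapes, say $\sigma_1$ and $\sigma_2$, satisfy $\varphi(c_j(\sigma_1))=\varphi(c_j(\sigma_2))$ for all $j$.

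Since $2k(\Delta-1)<m$, there is an index $l$ such that each of the $2k$ counters $w$ of these two shapes satisfies $w+e_l\notin W$ or $\varphi(w+e_l)<\varphi(w)$. Apply (F2) with this $l$. The resulting member of $\mathcal{F}$ has the name of $\sigma_a$, and has the counters of $\sigma_a$ except for the $j$th. Its $j$th counter belongs to $W$, so
\[
\varphi\big(c_j(\sigma_{3-a})+e_l\big)<\varphi\big(c_j(\sigma_{3-a})\big)=\varphi\big(c_j(\sigma_a)\big).
\]
This contradicts the choice of $\sigma_a$ and proves the claim.

It follows that $kn\ge(\Delta/D)^D$. Put $M=m^{1/r}$. As $D=\Theta(M)$ and $\Delta/D=\Theta(M^{r-1})$, we get $M\log M=O(\log n)$. Either $M\le\sqrt{\log n}$ or $\log M\ge\frac12\log\log n$, and in both cases $M=O(\lambda(n))$.
\end{proof}

\subsection{The algorithm}

\begin{lemma}\label{small}
If $T$ is a yes-instance, then some pinning $\pi$ extends and has $m(\pi)=O(\lambda(n)^r)$.
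\end{lemma}

\begin{proof}
We are done if some pinning without active checks extends, so assume that none does. Let $\pi$ be any pinning that extends, and put $m=m(\pi)$. Choose $m$ active checks whose entries $\bit(s)$, denoted by $\xi=(\xi_1,\dots,\xi_m)$, range over all of $\F^m$ as the valuation ranges over $S_\pi$.

Say that a holder, or a position of a check, \emph{has shape} $\sigma$ if its value is $\sigma(\xi)$ in every valuation in $S_\pi$. Let $\mathcal{F}$ be the set of nonzero shapes $\sigma$ such that, for every $i\in[q]$, some holder of class $X_i$ has shape $\sigma$. Then $|\mathcal{F}|\le n$. By Lemma~\ref{closed}, it suffices to prove that $\mathcal{F}$ is closed. Note that a pinned vertex has constant content on $S_\pi$, whereas a nonzero shape gives a nonconstant value.

Call a pinning a \emph{variant} if it agrees with $\pi$ outside $\{\mu_1,\dots,\mu_q\}$. All variants, including $\pi$, give the same canonical statuses to the relays.

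\medskip\noindent
\emph{Claim 1. If a check is active for some variant, and one of its outer positions $p$ has a nonzero shape $\sigma$, then $\sigma\in\mathcal{F}$.}

Let $i\in[q]$. The status $(p,i)$ is not available to the check, so it has a neighbour of class $Y_{(p,i)}$ with status $0$. This relay has value $\sigma(\xi)$ and is therefore unpinned. So it has a neighbour of class $Z_{(p,i)}$ with status $0$. That relay is unpinned for the same reason, so it is adjacent to a holder of class $X_i$. This holder has shape $\sigma$.

\medskip\noindent
\emph{Claim 2. For all $\sigma_1,\dots,\sigma_q\in\mathcal{F}$, there is a check that is active for some variant and has shape $\sigma_i$ at position $x_i$ for each $i$.}

Choose a holder $v_i$ of class $X_i$ and shape $\sigma_i$ for each $i$. These holders are distinct and unpinned, so $\pi'(\mu_i)=v_i$ defines a variant $\pi'$. No $v_i$ is adjacent to a pinned check, because its value is not constant. Hence $\pi'$ inherits consistency from $\pi$. A valuation in $S_\pi$ with $\xi=0$ vanishes at every $v_i$, and so belongs to $S_{\pi'}$. If $\pi'$ had no active check, it would extend by Lemma~\ref{extension}, contrary to our assumption. So it has an active check. No status $i\in[q]$ is available to this check, so it is adjacent to every $v_i$. This proves the claim.

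\medskip
By (E1) and Claim 1, applied to the $m$ chosen checks, we have $\iota_1,\dots,\iota_m\in\mathcal{F}$. Apply Claim 2 to $q$ distinct shapes $\iota_{l_1},\dots,\iota_{l_q}$. By (E2), position $y$ of the resulting check has a shape with name $e_{l_1}+\dots+e_{l_q}$. Claim 1 now gives (F1).

For (F2), apply Claim 2 to $\sigma_1,\sigma_2,\iota_l,\dots,\iota_l$. The option of the resulting check is not $\mathrm{eq}$, because the two names differ. So it is some $(a,j)$. By (E3), position $z$ has shape $\sigma_a[j\leftarrow c_j(\sigma_{3-a})+e_l]$. This shape has a nonzero name, so it is in $\mathcal{F}$ by Claim 1.
\end{proof}

\begin{proposition}\label{upper}
$\Typed(K)$ is in $\NPl{r}$.
\end{proposition}

\begin{proof}
Guess a pinning $\pi$, using $O(\log n)$ bits. Reject if $\pi$ is inconsistent, if $S_\pi$ is empty, or if $m(\pi)$ exceeds the bound of Lemma~\ref{small}. The last two conditions are tested by Gaussian elimination. Otherwise, use $m(\pi)$ bits to guess one of the possible lists of entries $\bit(s)$ at the active checks.

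In the linear system for $S_\pi$, an equation involving a flag either fixes that flag or equates it with another flag. So the flags can be chosen independently of the other coordinates. Once the entries $\bit(s)$ are known, these equations and the conditions \eqref{test} at the active checks form a Horn formula in the flags. Accept if it is satisfiable. The algorithm is correct by Lemmas~\ref{extension} and~\ref{small}.
\end{proof}

\section{Hardness for $\Typed(K)$}

We now build a family of shapes that matches Lemma~\ref{closed}. Each name receives its own list of $k$ bounds on the weights of the counters. Two different lists differ in some place, and the larger bound leaves room for one more unit vector.

\begin{proposition}\label{lower}
Every language in $\NPl{r}$ has a polynomial-time many-one reduction to $\Typed(K)$.
\end{proposition}

\begin{proof}
From an input of length $N$ we compute a circuit of binary NAND gates that is satisfiable if and only if the input is in the language. It has $m-1$ inputs, where $2\le m=O(\lambda(N)^r)$.

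\medskip\noindent\emph{Shapes.}
Let $d=\lceil(m+1)^{1/r}\rceil$. At most $(m+1)^q\le d^k$ vectors of $\F^m$ have weight at most $q$. Fix an injection $\tau=(\tau_1,\dots,\tau_k)$ from these vectors to $[d]^k$. Call a shape $\sigma$ \emph{admissible} if its bit has weight at most $1$, its name has weight at most $q$, and each $c_j(\sigma)$ has weight at most $\tau_j(\name(\sigma))$. The number of admissible shapes is at most
\[
(m+1)^{1+q+kd}=2^{O(\lambda(N)\log\log N)}=N^{O(1)},
\]
and they can be listed in polynomial time.

To admissible shapes $\sigma_1,\dots,\sigma_q$ we associate an option $o$ and two admissible shapes $\sigma_y,\sigma_z$. The shape $\sigma_y$ has name $\sum_i\bit(\sigma_i)$, and its other entries are $0$. If $\sigma_1$ and $\sigma_2$ have the same name, let $o=\mathrm{eq}$ and $\sigma_z=0$. Otherwise, choose $o=(a,j)$ with $\tau_j(\name(\sigma_{3-a}))<\tau_j(\name(\sigma_a))$, and let
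\[
\sigma_z=\sigma_a[j\leftarrow c_j(\sigma_{3-a})+\bit(\sigma_3)].
\]
The new counter has weight at most $\tau_j(\name(\sigma_{3-a}))+1\le\tau_j(\name(\sigma_a))$, so $\sigma_z$ is admissible.

\medskip\noindent\emph{Items and clauses.}
We create the following distinct \emph{items}, each with an admissible shape:
\begin{itemize}
\item an item $I_\sigma$ of shape $\sigma$, for each admissible $\sigma$;
\item two items $G_{v,0}$ and $G_{v,1}$ of shape $0$, for each input or gate $v$;
\item an item $P_\alpha$ for each value $\alpha$, whose shape consists of the first $k+2$ coordinates of $\alpha$, each multiplied by $e_m$;
\item one item $J$ of shape $0$.
\end{itemize}
A gate $v$ with predecessors $v'$ and $v''$ gives three \emph{clauses}
\[
G_{v',1}\wedge G_{v'',1}\Rightarrow G_{v,0},\qquad G_{v',0}\Rightarrow G_{v,1},\qquad G_{v'',0}\Rightarrow G_{v,1}.
\]
The output $v^*$ gives one more clause, $G_{v^*,0}\Rightarrow I_{\iota_1}$. We repeat single premises, so that each clause has two premises and a conclusion.

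\medskip\noindent\emph{The typed graph $T$.}
For every item $A$ and every $i\in[q]$, create a holder $(A,i)$ of class $X_i$. Create one check for every choice of a $q$-tuple of items $(A_1,\dots,A_q)$, an input $l\in[m-1]$, and a clause. Let $o,\sigma_y,\sigma_z$ be associated to the shapes of $A_1,\dots,A_q$. The check has class $C_o$, and we place items at its positions as follows:
\[
x_i\mapsto A_i,\quad y\mapsto I_{\sigma_y},\quad z\mapsto I_{\sigma_z},\quad s\mapsto I_{\iota_l},\quad t_0\mapsto G_{l,0},\quad t_1\mapsto G_{l,1}.
\]
The premises of the clause go to $u_1,u_2$, and its conclusion goes to $u_3$. Join the check to each holder $(A_i,i)$. For every wire $(p,i)$, add a path from the check through a new relay of class $Y_{(p,i)}$ and a new relay of class $Z_{(p,i)}$ to the holder $(A,i)$, where $A$ is the item at position $p$. Finally, add a disjoint copy of the subgraph of $K$ induced by its relays and checks. The construction takes polynomial time.

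\medskip\noindent\emph{Completeness.}
Let $\xi_1,\dots,\xi_{m-1}$ satisfy the circuit, and put $\xi_m=1$. Give each item of shape $\sigma$ the value $\sigma(\xi)$, with two changes to the flags. The flag of $G_{v,b}$ is $1$ exactly when $v$ evaluates to $b$, and the flag of $P_\alpha$ is $\flag(\alpha)$. Then $P_\alpha$ has value $\alpha$. At every check created for a tuple of items, these values form a record that obeys the option of the check and passes.

Map each such check to its record with status $\checkmark$. Map each relay on its paths to the value of the corresponding item with status $0$. Map $(J,i)$ to $\mu_i$, and every other holder to the unmarked vertex with the value of its item. Use the identity on the additional copy. This is a typed homomorphism. The items $P_\alpha$ and $J$ cover the holders of $K$, and the copy covers the rest.

\medskip\noindent\emph{Soundness.}
Let $h$ be a surjective typed homomorphism. For each $i$ there is an item $A_i$ with $h(A_i,i)=\mu_i$. Consider a check created for $(A_1,\dots,A_q)$. By (a), its status is not in $[q]$. By (d), (c) and (b), applied along its paths, its status is not a wire. So its status is $\checkmark$, and its record passes.

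Define the value of an item $A$ to be the content of $h(A,1)$. Because of the wire $(p,1)$, each outer position $p$ of such a record contains the value of the item placed there. Let $\xi_l$ be the bit of the value of $I_{\iota_l}$. By \eqref{test}, each $G_{l,\xi_l}$ has flag $1$, and the flags satisfy all the clauses. By induction on the circuit, $G_{v,b}$ has flag $1$ whenever $v$ evaluates to $b$ on $(\xi_1,\dots,\xi_{m-1})$. The item $I_{\iota_1}$ has flag $0$ by (E1), so the last clause shows that $G_{v^*,0}$ has flag $0$. Hence the circuit outputs $1$.
\end{proof}

\section{From typed templates to graphs}

The result of this section does not depend on the particular template $K$. It combines two known devices: the dominating vertices with which Feder and Vardi \cite{FV} encode CSPs as retraction problems, and pendant paths that force a surjective map to fix certain vertices (compare \cite{BKM}).

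\begin{proposition}\label{graphs}
Let $K$ be a typed template with at least two classes on each side. There is a connected bipartite graph $H$ such that:
\begin{enumerate}
\item $\Typed(K)$ has a polynomial-time many-one reduction to $\Sur(H)$ that produces only connected graphs;
\item $\Sur(H)$ has a disjunctive reduction to $\Typed(K)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let the classes be $K_1,\dots,K_\nu$, and put $L_i=4(\nu+i)$. To obtain $H$, first add two adjacent \emph{hubs} to $K$, one on each side, and join each hub to all vertices of $K$ on the other side. Then, for each $i$, add a path $a_{i,0},a_{i,1},\dots,a_{i,L_i}$, and join $a_{i,0}$ to all vertices of $K_i$. We call this path the $i$th \emph{tail}. The vertex $a_{i,d}$ has \emph{depth} $d$, and $a_{i,L_i}$ is the \emph{tip}. The graph $H$ is connected and bipartite.

For $i\ne j$, the vertices $a_{i,0}$ and $a_{j,0}$ are not adjacent and have no common neighbour. So the $i$th and $j$th tips are at distance at least $L_i+L_j+3$. By parity, their distance is at least $L_i+L_j+4$ if $K_i$ and $K_j$ lie on the same side.

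\medskip\noindent\emph{The first reduction.}
If a typed graph $T$ misses a class or has an edge within a side, it is a no-instance, and we output a single edge. Otherwise, we output the graph $G$ obtained from $T$ by adding hubs and tails in the same way as for $K$. A surjective typed homomorphism from $T$ to $K$ extends by the identity to a surjective homomorphism from $G$ to $H$.

Conversely, let $h\colon G\to H$ be a surjective homomorphism, and let $w_i$ be a preimage of the $i$th tip. Homomorphisms do not increase distances, so
\[
\dist_G(w_i,w_j)\ge L_i+L_j+3>8\nu+4\qquad(i\neq j).
\]
In $G$, a vertex outside the tails is within distance $L_\nu+4=8\nu+4$ of every vertex, and two vertices of one tail are within distance $8\nu$. So there is a permutation $\psi$ of $[\nu]$ such that $w_i$ lies in tail $\psi(i)$.

The hubs connect any two vertices of depth $0$ in $G$ by a path of length at most $5$. Hence $L_{\psi(i)}+L_{\psi(j)}+5\ge L_i+L_j+3$. All the $L_i$ are multiples of $4$, so $L_{\psi(i)}+L_{\psi(j)}\ge L_i+L_j$. Summing over all pairs shows that equality holds for each pair. As $\nu\ge3$, we get $L_{\psi(i)}=L_i$ for all $i$, so $\psi$ is the identity.

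Given $i$, choose another class $K_j$ on the same side. There is a path in $G$ that descends from $w_i$ to $a_{i,0}$, reaches $a_{j,0}$ in four steps, and ascends to $w_j$. Its length is at most $L_i+L_j+4$, and its image joins two tips at distance at least $L_i+L_j+4$. So $w_i$ is the tip of its tail, and the image is a shortest path. Such a path begins by descending the $i$th tail of $H$. Thus $h$ is the identity on every tail.

A vertex of $T$ of class $K_i$ is therefore mapped into $K_i\cup\{a_{i,1}\}$. Only the hubs of $G$ remain to cover the hubs of $H$, so hubs are mapped to hubs. Every vertex of $T$ is adjacent to a hub, so none is mapped to $a_{i,1}$. Hence $h$ restricts to a surjective typed homomorphism from $T$ to $K$.

\medskip\noindent\emph{The second reduction.}
Let $G$ be any input. Consider each injection $\pi\colon V(H)\to V(G)$ for which $G$ has a proper $2$-colouring that puts every $\pi(v)$ on the side of $v$, and fix such a colouring. For $u\in V(G)$ define
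\[
\rho_i(u)=\max_{0\le d\le L_i}\big(d-\dist_G(u,\pi(a_{i,d}))\big),
\]
which may be $-\infty$. Classify the vertices by the first rule that applies.
\begin{itemize}
\item If $\rho_i(u)\ge0$ for some $i$, map $u$ to $a_{i,\rho_i(u)}$.
\item If $\rho_i(u)=-1$ or $u\in\pi(K_i)$ for some $i$, label $u$ by the class $K_i$.
\item Otherwise, map $u$ to the hub on the side given by the colouring.
\end{itemize}
Keep $\pi$ if all of the following hold:
\begin{itemize}
\item[(i)] the index $i$ in the applicable rule is always unique;
\item[(ii)] the mapped vertices cover $V(H)\setminus V(K)$;
\item[(iii)] edges between mapped vertices go to edges of $H$;
\item[(iv)] every mapped neighbour of a vertex labelled $K_i$ goes to a vertex adjacent to all of $K_i$.
\end{itemize}
For each $\pi$ that is kept, output the typed graph $T_\pi$ induced by the labelled vertices. If some $T_\pi$ is a yes-instance, then (ii)--(iv) show that $G$ is one.

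Conversely, let $h\colon G\to H$ be a surjective homomorphism, and choose $\pi$ with $h(\pi(v))=v$ for all $v$. The required colouring exists. It agrees with the sides given by $h$ on each component that meets the image of $\pi$, and in particular on all labelled vertices. Considering walks in $H$ that start at $a_{i,d}$, we obtain:
\begin{itemize}
\item if $\rho_i(u)\ge0$, then $h(u)$ lies in the $i$th tail, at a depth that is at least $\rho_i(u)$ and has the same parity;
\item if $\rho_i(u)=-1$, then $h(u)$ lies in $K_i$ or at an odd depth in the $i$th tail.
\end{itemize}
So $h(u)$ determines the index $i$, which gives (i). These facts also show that $\pi(v)$ is mapped to $v$ for $v\notin V(K)$, and is labelled by the class of $v$ for $v\in V(K)$. This gives (ii).

Let $uu'$ be an edge with $\rho_i(u)\ge0$. Then $\rho_i(u)$ and $\rho_i(u')$ differ by at most one, and by parity they are not equal. So either $u$ and $u'$ are mapped to consecutive vertices of the tail, or $u$ is mapped to $a_{i,0}$ and $u'$ is labelled $K_i$. Any other edge with a mapped end joins a vertex mapped to a hub with a vertex on the other side that is labelled or mapped to a hub. This gives (iii) and (iv), so $\pi$ is kept.

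A vertex labelled $K_i$ is sent by $h$ into $K_i$ or to an odd depth in the $i$th tail. In the second case all its neighbours are sent to even depths, so none of them is labelled. The vertex is then isolated in $T_\pi$, and we may send it anywhere in $K_i$. With these changes, $h$ becomes a typed homomorphism from $T_\pi$ to $K$. It is surjective because it still sends $\pi(v)$ to $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The template of Section~3 has at least two classes on each side. Let $H_r$ be the graph given for it by Proposition~\ref{graphs}. Hardness follows from Proposition~\ref{lower} and the first reduction. Membership follows from Proposition~\ref{upper} and the second reduction.
\end{proof}

The same complexities occur for the templates to which the approximation scheme of Bach and Zhou applies.

\begin{corollary}
For every rational $r>1$ there is a graph $H_r^\circ$ with one loop such that $\MaxSur(H_r^\circ)$ has a PTAS, while deciding whether a surjective map can satisfy all the constraints is complete for $\NPl{r}$.
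\end{corollary}

\begin{proof}
Add to $H_r$ a new component consisting of one looped vertex. A constant map then satisfies every constraint, so $\MaxCSP(H_r^\circ)$ is trivial, and the PTAS is given by \cite{BZ}. A connected graph maps onto $H_r$ if and only if its disjoint union with one vertex maps onto $H_r^\circ$. This gives hardness. An arbitrary graph maps onto $H_r^\circ$ if and only if some union of at most $|V(H_r)|$ of its components, omitting at least one component, maps onto $H_r$. This is a disjunctive reduction, and it gives membership.
\end{proof}

\section{A conditional time hierarchy for $\Sur(H)$}

For a real $b\ge1$, let $\mathrm{Q}_b=\mathrm{DTIME}(2^{O(\log^bN)})$. This class is closed under polynomial-time Turing reductions and is contained in SUBEXP. For rational $r>1$, define
\[
\theta(r)=\inf\{b\ge1:\Sur(H_r)\in\mathrm{Q}_b\}=\inf\{b\ge1:\NPl{r}\subseteq\mathrm{Q}_b\}.
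\]
The two expressions agree by Theorem~\ref{main}. The function $\theta$ is nondecreasing, and exhaustive search gives $\theta(r)\le r$. Padding shows that it cannot jump.

\begin{lemma}\label{padding}
If $1<r<r'$ are rational, then $\theta(r')\le\theta(r)\,r'/r$. If $\theta$ is bounded, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
\end{lemma}

\begin{proof}
Let $b>\theta(r)$, and let $\gamma>r'/r$ be rational. Take a language in $\NPl{r'}$, and pad its inputs of length $N$ to a length $M=2^{\Theta(\log^\gamma N)}$. Then $\lambda(N)^{r'}=O(\lambda(M)^r)$, so the padded language is in $\NPl{r}\subseteq\mathrm{Q}_b$. The original language is therefore in $\mathrm{Q}_{\gamma b}$. Taking infima over $b$ and $\gamma$ proves the first statement.

Now suppose that $\theta(r)<b$ for all $r$. Take a language in NP with witnesses of length $N^c$, and a rational $\epsilon>0$. Pad its inputs to a length $M=2^{\Theta(N^\epsilon)}$. For rational $r>\max(1,c/\epsilon)$ we have $N^c=O(\lambda(M)^r)$, so the padded language is in $\mathrm{Q}_b$. The original language can thus be decided in time $2^{O(N^{\epsilon b})}$. Since $\epsilon$ is arbitrary, it is in SUBEXP.
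\end{proof}

\begin{proof}[Proof of Theorem~\ref{hierarchy}]
If $\Sur(H_r)$ were NP-hard, we would have $\mathrm{NP}\subseteq\mathrm{Q}_r\subseteq\mathrm{SUBEXP}$. This proves the first statement.

For the second, choose a rational $\kappa$ with $1<\kappa<b/a$. By Lemma~\ref{padding}, there is a least $j\ge1$ with $\theta(\kappa^j)>a$. If $j=1$, then $\theta(\kappa)\le\kappa\le\kappa a$. If $j>1$, then $\theta(\kappa^j)\le\kappa\,\theta(\kappa^{j-1})\le\kappa a$. So $r=\kappa^j$ satisfies $a<\theta(r)<b$, as required.

For the third, we have just shown that the values of $\theta$ greater than $1$ form a countable dense subset of $(1,\infty)$. Such a set is order-isomorphic to $\mathbb{Q}$. Choose one $r$ for each of these values. If $\theta(r)<\theta(r')$, then $r<r'$, so $\Sur(H_r)$ reduces to $\Sur(H_{r'})$. A Turing reduction in the other direction would give $\theta(r')\le\theta(r)$.
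\end{proof}

A stronger assumption identifies the exponent of every $H_r$.

\begin{corollary}
Assume that there is no $\delta<1$ for which 3-SAT on $n$ variables can be solved in time $2^{O(n^\delta)}$. Then $\theta(r)=r$ for every rational $r>1$.
\end{corollary}

\begin{proof}
Suppose that $\theta(r)<b<r$, and choose a rational $\gamma$ with $1/r<\gamma<1/b$. Pad formulas on $n$ variables, without repeated clauses, to length $2^{\Theta(n^\gamma)}$. The padded problem is in $\NPl{r}$. So 3-SAT can be solved in time $2^{O(n^{\gamma b})}$, and $\gamma b<1$.
\end{proof}

\section{Further research}

Theorem~\ref{hierarchy} assumes more than $\mathrm{P}\ne\mathrm{NP}$, and all our problems have quasi-polynomial algorithms. This leaves room for a coarser classification, of the kind that Feder and Hell \cite{FH} obtained for full instances.

\begin{open}
Is every $\Sur(\mathcal{B})$ either NP-complete or solvable in quasi-polynomial time? Does $\mathrm{P}\ne\mathrm{NP}$ alone imply that some $\Sur(\mathcal{B})$ is neither in P nor NP-complete?
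\end{open}

Each counter in our construction doubles the number of values, so the domain grows with $r$.

\begin{open}
If relations of any arity are allowed, can Theorem~\ref{main} be proved on a domain whose size does not depend on $r$?
\end{open}

Finally, our algorithm needs all the linear equations to hold. It gives no upper bound for the maximization problem, in which they may be violated.

\begin{open}
Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, do the problems $\MaxSur(\mathcal{B})$ also fall into infinitely many polynomial-time degrees?
\end{open}

\begin{thebibliography}{99}

\bibitem{BZ} W.~Bach and H.~Zhou. Approximation for maximum surjective constraint satisfaction problems. arXiv:1110.2953, 2011.

\bibitem{BKM} M.~Bodirsky, J.~K\'ara, and B.~Martin. The complexity of surjective homomorphism problems---a survey. \emph{Discrete Applied Mathematics}, 160(12):1680--1690, 2012.

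\bibitem{Bulatov} A.~A. Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{FOCS}, pages 319--330, 2017.

\bibitem{CXY} Y.~Cong, C.~Xu, and J.~Yu. Surjective minimum violation on posets. arXiv:2612.24691, 2026.

\bibitem{CH} N.~Creignou and J.-J. H\'ebrard. On generating all solutions of generalized satisfiability problems. \emph{RAIRO Theoretical Informatics and Applications}, 31(6):499--511, 1997.

\bibitem{FH} T.~Feder and P.~Hell. Full constraint satisfaction problems. \emph{SIAM Journal on Computing}, 36(1):230--246, 2006.

\bibitem{FV} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM Journal on Computing}, 28(1):57--104, 1998.

\bibitem{FUZ} P.~Fulla, H.~Uppman, and S.~\v{Z}ivn\'y. The complexity of Boolean surjective general-valued CSPs. \emph{ACM Transactions on Computation Theory}, 11(1), 2018.

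\bibitem{GKP} M.~Ghaffari, D.~R. Karger, and D.~Panigrahi. Random contractions and sampling for hypergraph and hedge connectivity. In \emph{SODA}, 2017.

\bibitem{GJMPS} P.~A. Golovach, M.~Johnson, B.~Martin, D.~Paulusma, and A.~Stewart. Surjective $H$-colouring: new hardness results. \emph{Computability}, 8(1):27--42, 2019.

\bibitem{GLMP} P.~A. Golovach, B.~Lidick\'y, B.~Martin, and D.~Paulusma. Finding vertex-surjective graph homomorphisms. arXiv:1204.2124, 2012.

\bibitem{GPS} P.~A. Golovach, D.~Paulusma, and J.~Song. Computing vertex-surjective homomorphisms to partially reflexive trees. \emph{Theoretical Computer Science}, 457:86--100, 2012.

\bibitem{JLMPS} L.~Jaffke, P.~T. Lima, T.~Masa\v{r}\'{\i}k, M.~Pilipczuk, and U.~S. Souza. A tight quasi-polynomial bound for Global Label Min-Cut. In \emph{SODA}, 2023. arXiv:2207.07426.

\bibitem{KF} C.~M.~R. Kintala and P.~C. Fischer. Refining nondeterminism in relativized polynomial-time bounded computations. \emph{SIAM Journal on Computing}, 9(1):46--53, 1980.

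\bibitem{Ladner} R.~E. Ladner. On the structure of polynomial time reducibility. \emph{Journal of the ACM}, 22(1):155--171, 1975.

\bibitem{MP} B.~Martin and D.~Paulusma. The computational complexity of disconnected cut and $2K_2$-partition. \emph{Journal of Combinatorial Theory, Series B}, 111:17--37, 2015.

\bibitem{MZ} G.~Matl and S.~\v{Z}ivn\'y. Using a min-cut generalisation to go beyond Boolean surjective VCSPs. arXiv:1901.07107, 2019.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. \emph{Journal of Computer and System Sciences}, 53(2):161--170, 1996.

\bibitem{Seidenberg} A.~Seidenberg. A simple proof of a theorem of Erd\H{o}s and Szekeres. \emph{Journal of the London Mathematical Society}, 34:352, 1959.

\bibitem{TZ} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{Journal of the ACM}, 63(4), 2016.

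\bibitem{Uppman} H.~Uppman. Max-Sur-CSP on two elements. In \emph{CP}, pages 38--54, 2012.

\bibitem{Vikas} N.~Vikas. Computational complexity of graph partition under vertex-compaction to an irreflexive hexagon. In \emph{MFCS}, 2017.

\bibitem{ZhukCSP} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{Journal of the ACM}, 67(5), 2020.

\bibitem{ZhukSur} D.~Zhuk. No-Rainbow problem and the surjective constraint satisfaction problem. In \emph{LICS}, 2021. arXiv:2003.11764.

\end{thebibliography}

\end{document}
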